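\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\A}{\mathbf A}
\newcommand{\bR}{\mathbf R}
\newcommand{\bC}{\mathbf C}
\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\I}{\mathbf I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\K}{\mathsf K}
\newcommand{\ar}{\alpha_{\rm r}}
\newcommand{\ac}{\alpha_{\rm c}}
\newcommand{\lr}{\lambda_{\rm r}}
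\newcommand{\lc}{\lambda_{\rm c}}
\newcommand{\rc}{\rho_{\rm c}}
\newcommand{\xh}{\widehat x}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\title{Support identification by randomized regularized extended Kaczmarz algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized regularized extended Kaczmarz algorithm converges linearly to a sparse least squares solution of a tensor system. We ask whether its iterates eventually have the {\it support} of that solution. The deterministic linearized Bregman iteration can keep a false entry forever, on an open set of starting points. We show that randomization changes this. For a Gaussian $m\times n$ matrix with $n=O(m)$, and for all data and admissible stepsizes, almost surely either the support is identified in finitely many steps or $(1-o(1))m$ entries are nonzero infinitely often. From the zero starting point, $O(s\log(n/s))$ measurements suffice to identify an $s$-sparse support with probability $0.99$. For tensors with at least two frontal slices, the t-product creates a new obstruction. The auxiliary sequence of the extended algorithm removes it when the column stepsize is small relative to the row stepsize. The Gaussian results follow from deterministic criteria.
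\end{abstract}

\section{Introduction}
Let $\cA\in\R^{N_1\times N_2\times N_3}$ be a sensing tensor and let $\cB\in\R^{N_1\times K\times N_3}$ hold possibly inconsistent measurements. Du and Sun \cite{DS} introduced the randomized regularized extended Kaczmarz (RREK) algorithm and applied it to the sparse recovery model
\begin{equation}\label{model}
\widehat\cX=\argmin_{\cX\in\R^{N_2\times K\times N_3}}\ f(\cX):=\frac12\|\cX\|_{\rm F}^2+\lambda\|\cX\|_1,
\quad\mbox{s.t.}\quad \cA^\top*\cA*\cX=\cA^\top*\cB,
\end{equation}
where $\lambda>0$ and $*$ is the t-product \cite{KM}. They proved linear convergence in expectation, and they closed by proposing (\ref{model}) as a tool for variable selection. This suggests a question that convergence in norm does not answer: {\it do the iterates select the right variables after finitely many steps?} If they do, we say that the algorithm {\it identifies the support}. The question concerns the iterates themselves, with no further thresholding, because their support governs the local dynamics and the asymptotic rate.

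The theory of sparse Kaczmarz methods \cite{SL,CQ,SLTW,DXYY,LDY} gives estimates in norm or in Bregman distance, and we are not aware of an identification theorem for these methods. Such theorems exist for proximal, coordinate and variance reduced methods \cite{HL,LFP,Wright,PLS}, but they assume that the limit is nondegenerate. Without that assumption, the support is only known to lie between the true support and a larger set \cite{FMP}. In our setting nondegeneracy is not a property of the data alone. The dual solutions of (\ref{model}) form a polytope, the points of its relative boundary are degenerate, and the algorithm chooses the limit. The deterministic linearized Bregman iteration chooses a boundary point from an open set of starting points (see section 5.1). Osher et al.\ \cite{ORXYY} proved sign consistency for that iteration under the irrepresentable condition, which keeps false entries from appearing at all. For Gaussian matrices this condition needs on the order of $s\log(n-s)$ rows \cite{Wain}.

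We allow false entries to appear, and show that the random choice of slices removes them. For matrices ($N_3=1$), a set of columns containing a false entry cannot persist if three vectors attached to it have a negative product of inner products (Theorem \ref{thm:matrix}). This holds for all admissible stepsizes, and also for the randomized sparse Kaczmarz method. For Gaussian matrices it yields an all-or-nothing law, and identification at the optimal order of the sample size (Corollary \ref{cor:matrix}). For $N_3\geq2$, no result of this kind can hold for all stepsizes (Theorem \ref{thm:trap}). However, the auxiliary sequence of the RREK algorithm, whose purpose is to handle inconsistency, restores identification if it decays slowly enough (Theorem \ref{thm:tensor} and Corollary \ref{cor:tensor}).

The idea that noise prevents convergence to an exceptional set is familiar from stochastic approximation \cite{Pem}. There the set is unstable for the mean dynamics. Here it attracts an open set, and the noise vanishes as fast as the error, so a different argument is needed.

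Section 2 fixes notation and recalls the algorithm. Section 3 proves the identification criteria, and section 4 verifies them for Gaussian matrices and tensors. Section 5 gives examples of failure, and section 6 states what remains open.

\section{Preliminaries}
\subsection{Basic notation}
We write $[n]=\{1,\ldots,n\}$, and $\|\cdot\|$ is the Euclidean norm. For a matrix $\A$, the symbols $\A^\dag$, $\|\A\|_2$ and $\sigma_{\min}(\A)$ stand for the pseudoinverse, the spectral norm and the least nonzero singular value. The columns indexed by a set $E$ form the matrix $\A_E$, and $\mu(E)$ is the least eigenvalue of $\A_E^\top\A_E$, which may be zero. Positive constants $c,C$ may change from line to line.

\subsection{Tensor basics}
Both (\ref{model}) and the algorithm split over the $K$ lateral slices of $\cX$. We therefore take $K=1$; for general $K$ our results apply to each lateral slice. Put $m=N_1N_3$ and $n=N_2N_3$. After unfolding, $\cX$ and $\cB$ become vectors $x\in\R^n$ and $b\in\R^m$, and $\cA*\cX$ becomes $\A x$. Here $\A={\rm bcirc}(\cA)$ is the block circulant matrix whose first block column consists of the frontal slices of $\cA$.

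The horizontal slice $\cA_{i,:,:}$ gives a block $\bR_i$ of $N_3$ rows of $\A$, and $v_{[i]}$ is the corresponding part of $v\in\R^m$. The restriction of $\bR_i$ to the columns in $E$ is $\bR_{i,E}$. The lateral slice $\cA_{:,j,:}$ gives a block $\bC_j$ of $N_3$ columns, which acts on the $j$th tube of $x$. All horizontal and lateral slices are assumed to be nonzero.

For $\omega\in\mathbb Z/N_3\mathbb Z$, the Fourier slices of $\cA$ are
$$\widetilde\A_\omega=\sum_{k=1}^{N_3}\exp\big(-2\pi{\rm i}\,\omega(k-1)/N_3\big)\,\cA_{:,:,k}.$$
The Fourier slices of a vector are defined in the same way, and those of $\A x$ are $\widetilde\A_\omega\widetilde x_\omega$. The slices at $\omega$ and $-\omega$ are conjugate. Their entries lie in $\F_\omega$, where $\F_\omega=\R$ if $2\omega=0$ and $\F_\omega=\C$ otherwise.

\subsection{Frustrated families of vectors}
Consider a finite family of vectors that spans an inner product space $V$ of dimension $d\geq2$ over $\F\in\{\R,\C\}$. It is in {\it general position} if any $d$ of its members are linearly independent. In that case, for each set $J$ of $d-1$ indices, let $w_J\in V$ be a unit vector orthogonal to the members indexed by $J$. We call the vectors $w_J$ the {\it edges} of the family. They span $V$, since up to scaling they include a dual basis.

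\begin{definition}[frustration]
A family in general position is {\it frustrated} if no two edges are orthogonal and, for some three edges, the number
$$\beta=\la w_{J_1},w_{J_2}\ra\la w_{J_2},w_{J_3}\ra\la w_{J_3},w_{J_1}\ra$$
is negative (when $\F=\R$) or nonreal (when $\F=\C$).
\end{definition}

The number $\beta$ is Bargmann's invariant \cite{Barg}, and it does not depend on the choice of unit vectors. In the real case, $\beta<0$ says that a signed graph is unbalanced in the sense of Harary \cite{Har}. Projecting $w_{J_1}$ orthogonally onto the other two edges in turn, and then back, multiplies it by $\beta$ or $\bar\beta$. For $\beta$ as in the definition, the nonnegative combinations of $1,\beta,\beta^2,\ldots$ fill $\F$.

\subsection{The RREK algorithm}
Let $S_\lambda(y)_l=\sgn(y_l)\max\{|y_l|-\lambda,0\}$ be the soft shrinkage, so that $S_\lambda=\nabla f^*$. Following \cite{DS}, put
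$$\lr=\max_i\frac{\|\bR_i\|_2^2}{\|\cA_{i,:,:}\|_{\rm F}^2}\geq1,\qquad
\lc=\max_j\frac{\|\bC_j\|_2^2}{\|\cA_{:,j,:}\|_{\rm F}^2}\geq1 .$$
The stepsizes are always {\it admissible}, meaning that $0<\ar\lr<2$ and $0<\ac\lc<2$. We abbreviate
$$\theta_i=\frac{\ar}{\|\cA_{i,:,:}\|_{\rm F}^2},\qquad \tau=\frac{\ar}{\|\cA\|_{\rm F}^2},\qquad
\bM_j=\I-\frac{\ac\bC_j\bC_j^\top}{\|\cA_{:,j,:}\|_{\rm F}^2}.$$
Algorithm 1 is \cite[Algorithm 4]{DS} without its stopping test.

\begin{center}
\begin{tabular*}{150mm}{l}
\toprule {\bf Algorithm 1:} The RREK algorithm for (\ref{model})\\ \midrule
\quad {\bf Initialize}: $z^0=b$, $y^0\in\ran(\A^\top)$, $x^0=S_\lambda(y^0)$.\\[2pt]
\quad {\bf for} $k=1,2,\ldots$ {\bf do}\\[2pt]
\qquad Draw $j$ with probability $\|\cA_{:,j,:}\|_{\rm F}^2/\|\cA\|_{\rm F}^2$ and set $z^k=\bM_jz^{k-1}$\\[2pt]
\qquad Draw $i$ independently with probability $\|\cA_{i,:,:}\|_{\rm F}^2/\|\cA\|_{\rm F}^2$\\[2pt]
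\qquad Set $y^k=y^{k-1}-\theta_i\bR_i^\top(\A x^{k-1}-b+z^k)_{[i]}$ and $x^k=S_\lambda(y^k)$\\[2pt]
\quad {\bf end}\\ \bottomrule
\end{tabular*}
\end{center}

We assume throughout that the solution $\xh$ of (\ref{model}) is nonzero, which is equivalent to $\A\xh\ne0$. With $e^k=z^k-b+\A\xh\in\ran(\A)$, the iteration reads
\begin{equation}\label{iter}
e^k=\bM_je^{k-1},\qquad y^k=y^{k-1}-\theta_i\bR_i^\top\big(\A(x^{k-1}-\xh)+e^k\big)_{[i]},\qquad e^0=\A\xh.
\end{equation}
Taking $e^0=0$ instead gives the RRK algorithm \cite{CQ} for consistent data. For $N_3=1$ this is the randomized sparse Kaczmarz method \cite{SL}.

By \cite[Theorem 3.1]{DS}, for every $e^0\in\ran(\A)$,
\begin{equation}\label{edecay}
\E\|e^k\|^2\leq\rc^k\|e^0\|^2,\qquad \rc=1-\frac{\ac(2-\ac\lc)\sigma_{\min}^2(\A)}{\|\cA\|_{\rm F}^2}.
\end{equation}
For a nonempty set $J\subseteq[N_2]$, let $\bQ_J$ be the orthogonal projector onto $\ran(\A)\cap\bigcap_{j\in J}\ker\bC_j^\top$. The symmetric matrix $\bM_j$ fixes $\ker\bC_j^\top$ and shortens every other vector. Hence applying the matrices $\bM_j$, $j\in J$, cyclically to $e\in\ran(\A)$ gives a sequence that tends geometrically to $\bQ_Je$.

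The next lemma is the usual one-step estimate; compare \cite{DS,SLTW}.

\begin{lemma}\label{lem:step}
Let $\varphi:\R^E\to\R$ have a $1$-Lipschitz gradient. Let $g=\A_E\nabla\varphi(u)$ and $u'=u-\theta_i\bR_{i,E}^\top(g+e)_{[i]}$. For $0<\delta<2-\ar\lr$,
\begin{equation}\label{step}
2\varphi(u')\leq2\varphi(u)-\theta_i\big[(2-\ar\lr-\delta)\|g_{[i]}\|^2-(2+1/\delta)\|e_{[i]}\|^2\big].
\end{equation}
\end{lemma}
\begin{proof}
Since $\theta_i\|\bR_{i,E}\|_2^2\leq\ar\lr$, the descent lemma gives
$$2\varphi(u')\leq2\varphi(u)-2\theta_i\la g_{[i]},(g+e)_{[i]}\ra+\ar\lr\theta_i\|(g+e)_{[i]}\|^2.$$
Expand, and bound the cross term by Young's inequality, using $|1-\ar\lr|\leq1$.
\end{proof}

Averaging over $i$ turns $\theta_i\|v_{[i]}\|^2$ into $\tau\|v\|^2$. The lemma applies to (\ref{iter}) with $E=[n]$ and the Bregman distance $D(y)=f^*(y)-\la y,\xh\ra+f(\xh)$. There is $\nu>0$ such that
$$\tfrac12\|S_\lambda(y)-\xh\|^2\leq D(y)\leq\nu^{-1}\|\A(S_\lambda(y)-\xh)\|^2\qquad\mbox{for all }y\in\ran(\A^\top);$$
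see \cite{LY} and \cite[Example 3.1]{SLTW}. With (\ref{edecay}) and (\ref{step}), this shows that $\E\|x^k-\xh\|^2$ decays geometrically. So $\sum_k\|y^k-y^{k-1}\|$ has finite mean, and almost surely $y^k\to y^\infty$ with $S_\lambda(y^\infty)=\xh$.

\section{Support identification}
Define the true support and the random {\it persistent set} by
$$E_0=\{l:\xh_l\ne0\},\qquad E_\infty=\{l:x^k_l\ne0\mbox{ for infinitely many }k\}.$$
Almost surely $E_0\subseteq E_\infty$. The support is identified if and only if $E_\infty=E_0$, and then $\sgn x^k=\sgn\xh$ for all large $k$. For $l\in E_\infty\setminus E_0$ we have $|y_l^\infty|=\lambda$.

We first describe the iteration near its limit. A {\it pattern} consists of a set $E\supseteq E_0$ with $\mu(E)>0$ and signs $\chi\in\{\pm1\}^E$ that agree with $\sgn\xh$ on $E_0$. Put $T=E\setminus E_0$, and let $\Pi$ be the Euclidean projection onto the convex cone
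$$O=\{v\in\R^E:\chi_lv_l\geq0\mbox{ for all }l\in T\}.$$
For states $\xi=(u,e)\in\R^E\times\ran(\A)$, define
$$F_{ij}(u,e)=\big(u-\theta_i\bR_{i,E}^\top(\A_E\Pi u+\bM_je)_{[i]},\ \bM_je\big).$$
These maps are continuous and positively homogeneous. The {\it local chain} of the pattern is the Markov chain $\xi^k=F_{ij}(\xi^{k-1})$, with $i,j$ drawn as in Algorithm 1. Lemma \ref{lem:step} applies with $\varphi(u)=\frac12\|\Pi u\|^2$, whose gradient is $\Pi u$. Averaging over $i$ gives
\begin{equation}\label{drift}
\E_i\|\Pi u^k\|^2\leq\big(1-\tau(2-\ar\lr-\delta)\mu(E)\big)\|\Pi u^{k-1}\|^2+\tau(2+1/\delta)\|e^k\|^2.
\end{equation}

Say that a run of the algorithm {\it ends in} the pattern if $E_\infty=E$ and $\sgn y_E^\infty=\chi$. For such a run put $u^k=y^k_E-\xh_E-\lambda\chi$. From some time $k_0$ on, $x^k-\xh$ vanishes off $E$ and equals $\Pi u^k$ on $E$. Thus $(u^k,e^k)$ follows the local chain after time $k_0$ and tends to $0$. If $T\ne\emptyset$, it never equals the absorbing state $0$. Let
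$$\mathcal N=\{\xi^k\to0,\mbox{ and }\xi^k\ne0\mbox{ for all }k\}.$$
There are finitely many patterns. For each fixed $k_0$, the state at time $k_0$ takes finitely many values and is independent of the later indices. To exclude a pattern with $T\neq\emptyset$ almost surely, it is therefore enough to prove $\P(\mathcal N)=0$ for its local chain started from each of these states.

The following lemma turns this into a problem in which we may choose the indices.

\begin{lemma}\label{lem:trap}
For every pattern there are a constant $\Gamma$ and a closed, not necessarily convex, cone $\K\subseteq\R^E\times\ran(\A)$ with the following properties.
\begin{enumerate}
\item[(i)] $F_{ij}(\K)\subseteq\K$ for all $i,j$.
\item[(ii)] $\|u\|\leq\Gamma(\|\Pi u\|+\|e\|)$ for all $(u,e)\in\K$.
\item[(iii)] From any initial state, almost surely on $\mathcal N$, all cluster points of $\xi^k/\|\xi^k\|$ lie in $\K$.
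\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{edecay}) and (\ref{drift}), there are $C$ and $\rho<1$, independent of the initial state, such that
$$\E\|\Pi u^k\|^2+\E\|e^k\|^2\leq C\rho^k(\|\Pi u^0\|^2+\|e^0\|^2).$$
Also $\|u^k-u^{k-1}\|\leq C(\|\Pi u^{k-1}\|+\|e^k\|)$. Hence, for some $\Gamma$,
$$\E\sum_{k\geq1}\|u^k-u^{k-1}\|\leq\frac\Gamma2\,(\|\Pi u^0\|+\|e^0\|).$$
Let $\mathsf G$ be the closed cone of all states satisfying the inequality in (ii). Let $h(\xi)$ be the probability that the chain started at $\xi$ tends to $0$. By Markov's inequality, $h\leq1/2$ outside $\mathsf G$. By homogeneity, $h(t\xi)=h(\xi)$ for $t>0$.

Let $\K$ consist of the points of $\mathsf G$ whose images under all finite compositions of the $F_{ij}$ lie in $\mathsf G$. This is a closed cone satisfying (i) and (ii). If $\zeta\notin\K$, some composition maps a neighborhood of $\zeta$ into the complement of $\mathsf G$. The chain begins with that composition with some probability $p>0$, so $h\leq1-p/2$ near $\zeta$. On the other hand, L\'evy's zero--one law and the Markov property give $h(\xi^k/\|\xi^k\|)=h(\xi^k)\to1$ almost surely on $\mathcal N$. This proves (iii).
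\end{proof}

For matrices, the row steps alone give an obstruction.

\begin{theorem}\label{thm:matrix}
Let $N_3=1$, and assume that all square submatrices of $\A$ are nonsingular. For the RREK and RRK algorithms, with any admissible stepsizes and any starting point, almost surely either $E_\infty=E_0$, or the rows of $\A_{E_\infty}$ do not form a frustrated family spanning $\R^{E_\infty}$.
\end{theorem}
\begin{proof}
Take a pattern with $T\ne\emptyset$ such that the rows $a_1,\ldots,a_m$ of $\A_E$ span $\R^E$ and are frustrated. Note that $|E|\geq2$. By Lemma \ref{lem:trap}(iii), it suffices to show that $\K=\{0\}$. Put $\K_0=\{u:(u,0)\in\K\}$. The entries of an edge $w_J$ are proportional to minors of $\A$, so none of them is zero. We claim that
\begin{equation}\label{proj}
\la u,w_J\ra w_J\in\K_0\cap O\qquad\mbox{for all }u\in\K_0\mbox{ and all edges }w_J.
\end{equation}

Start from $(u,0)$, and at each step choose an index $i\in J$ that maximizes $|\la a_i,\Pi u^k\ra|$. By (\ref{step}), $\|\Pi u^k\|$ is nonincreasing and these maxima tend to zero. By (i) and (ii), the sequence $u^k$ is bounded. It has a cluster point $u'\in\K_0$, and $\Pi u'=tw_J$ for some $t\in\R$. Every step is orthogonal to $w_J$, so $\la u',w_J\ra=\la u,w_J\ra$. Since $\Pi$ is the projection onto a cone,
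$$t^2=\|\Pi u'\|^2=\la u',\Pi u'\ra=t\la u,w_J\ra .$$
If $t=0$, then $u'=0$ by (ii), so $\la u,w_J\ra=0$ and (\ref{proj}) holds. If $t\ne0$, then $t=\la u,w_J\ra$. Moreover $\Pi u'$ has no zero entry, which forces $u'=\Pi u'=tw_J$. This proves (\ref{proj}).

Suppose that $\K_0\ne\{0\}$, and let $w_{J_1},w_{J_2},w_{J_3}$ be edges with $\beta<0$. The edges span $\R^E$ and no two are orthogonal. Two applications of (\ref{proj}) therefore put a nonzero multiple $v$ of $w_{J_1}$ in $\K_0\cap O$. Three more give $\beta v\in O$. Then $v_l=0$ for $l\in T$, a contradiction. Thus $\K_0=\{0\}$.

Now let $(u,e)\in\K$. Use one row $i$ at every step, and cycle through all columns. Then $e^k\to0$ geometrically, so $\Pi u^k$ is bounded by (\ref{step}), and $u^k$ is bounded by (ii). Its cluster points lie in $\K_0=\{0\}$. All steps are parallel to $a_i$, so $u$ is a multiple of $a_i$. This holds for every $i$, and hence $u=0$.

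We have shown that every point of $\K$ has first component zero. Applied to $F_{ij}(0,e)$, this gives $(\bM_je)_i=0$ for all $i,j$. So $e$ is a multiple of every column of $\A$, and $e=0$.
\end{proof}

For tensors the rows come in blocks, and they cannot be used one at a time. We use the column steps instead, under the following assumptions.
\begin{enumerate}
\item[(A1)] The Fourier slices have a common rank $r\geq2$, and the columns of each $\widetilde\A_\omega$ form a frustrated family over $\F_\omega$ in their span. Its edges are denoted by $w_J(\omega)$.
\item[(A2)] For some $J,J'$, the numbers $|\la w_J(\omega),w_{J'}(\omega)\ra|$, $0\leq\omega\leq N_3/2$, are distinct.
\item[(A3)] For every $l\notin E_0$, the component $d_l$ of the $l$th column of $\A$ orthogonal to $\ran(\A_{E_0})$ has no vanishing Fourier slice.
\end{enumerate}
Section 4.2 shows that these assumptions are typically satisfied.

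\begin{theorem}\label{thm:tensor}
Assume {\rm(A1)--(A3)} and $\ac\lc<1$. For the RREK algorithm with any starting point, almost surely either $E_\infty=E_0$ or
\begin{equation}\label{ratio}
\ar(2-\ar\lr)\,\mu(E_\infty)\leq\frac{2\ac}{1-\ac\lc}\,\|\A\|_2^2.
\end{equation}
\end{theorem}
\begin{proof}
Take a pattern with $T\ne\emptyset$ for which (\ref{ratio}) fails, that is,
$$\tau(2-\ar\lr)\mu(E)>\kappa:=\frac{2\ac\|\A\|_2^2}{(1-\ac\lc)\|\cA\|_{\rm F}^2}.$$
The matrices $\bM_j$ are invertible and $\A\xh\ne0$, so only initial states with $e^0\ne0$ need to be considered. Suppose that $\P(\mathcal N)>0$ for such a state.

\smallskip\noindent{\it Step 1: $\K$ contains a state with $e\ne0$.}
Put $t_k=\la e^{k-1},(\I-\bM_j)e^{k-1}\ra/\|e^{k-1}\|^2$, which lies in $[0,\ac\lc]$. By the Cauchy--Schwarz inequality,
$$\|e^k\|\geq(1-t_k)\|e^{k-1}\|\geq\exp\Big(-\frac{t_k}{1-\ac\lc}\Big)\|e^{k-1}\|.$$
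The conditional mean of $t_k$ is at most $\ac\|\A\|_2^2/\|\cA\|_{\rm F}^2$. The strong law for bounded martingale differences gives
\begin{equation}\label{slow}
\liminf_{k\to\infty}k^{-1}\log\|e^k\|^2\geq-\kappa\quad\mbox{almost surely.}
\end{equation}
Since $\|e^k\|\leq\|e^{k-1}\|$, (\ref{drift}) provides $\delta>0$ and $0<\rho<\exp(-\kappa)$ such that
$$\E_i\|\Pi u^k\|^2\leq\rho\|\Pi u^{k-1}\|^2\qquad\mbox{whenever }\|e^{k-1}\|\leq\delta\|\Pi u^{k-1}\|.$$
Fix $k_1$, and let $G_k$ be the event that $\|e^t\|\leq\delta\|\Pi u^t\|$ for $k_1\leq t<k$. By induction, $\E[\|\Pi u^k\|^2\mathbf 1_{G_k}]\leq C\rho^k$. By Markov's inequality and the Borel--Cantelli lemma, $\limsup k^{-1}\log\|e^k\|^2\leq\log\rho$ almost surely on $\bigcap_kG_k$. In view of (\ref{slow}), this intersection is a null set.

Hence almost surely $\|e^k\|>\delta\|\Pi u^k\|$ infinitely often. By (iii), $\K$ contains a unit vector $(u,e)$ with $\|e\|\geq\delta\|\Pi u\|$. By (ii), $e\ne0$.

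\smallskip\noindent{\it Step 2: an invariant convex cone.}
Let $\mathsf C$ be the closed convex cone generated by the second components of the points of $\K$. By Step 1, $\mathsf C\ne\{0\}$. We claim that, for every nonempty $J\subseteq[N_2]$,
\begin{equation}\label{cone}
\bQ_Je\in\mathsf C\quad\mbox{and}\quad-\A_E^\dag\bQ_Je\in O\qquad\mbox{for all }e\in\mathsf C.
\end{equation}
By linearity and continuity we may assume that $(u,e)\in\K$. From this state, draw the row indices at random but let the column indices cycle through $J$. The states remain in $\K$, and $e^k\to\bQ_Je$. By (\ref{drift}) and (ii), $\sup_k\E\|u^k\|^2<\infty$. For each $k$, select a possible value of $u^k$ whose squared norm is at most this supremum. A cluster point $u'$ of these values satisfies $(u',\bQ_Je)\in\K$, which proves the first assertion.

Next, $\E u^t-\E u^{t-1}=-\tau\A_E^\top(\A_E\E\Pi u^{t-1}+e^t)$. Summing over $t$ gives
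$$\frac1k\sum_{t=1}^{k}\E\Pi u^{t-1}=-\A_E^\dag\,\frac1k\sum_{t=1}^ke^t-\frac{(\A_E^\top\A_E)^{-1}(\E u^k-u)}{\tau k}.$$
The left side lies in $O$, and the right side tends to $-\A_E^\dag\bQ_Je$. This proves (\ref{cone}).

\smallskip\noindent{\it Step 3: $\mathsf C$ contains a nonzero subspace.}
From now on all index sets $J$ have $r-1$ elements. On $\ran(\A)$, the map $\bQ_J$ projects the Fourier slice at $\omega$ onto the line through $w_J(\omega)$. Take $0\ne e\in\mathsf C$. Since the edges span, $\bQ_{J_0}e\ne0$ for some $J_0$. Since no two edges are orthogonal, further projections keep this vector nonzero.

With $J,J'$ from (A2), the map $\bQ_J\bQ_{J'}$ multiplies $w_J(\omega)$ by $|\la w_J(\omega),w_{J'}(\omega)\ra|^2$. So the vectors $(\bQ_J\bQ_{J'})^t\bQ_J\bQ_{J_0}e$, once normalized, converge as $t\to\infty$. Their limit $e'$ lies in $\mathsf C\cap\ran(\bQ_J)$ and involves a single pair of frequencies $\pm\omega$.

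Let $J_1,J_2,J_3$ be given by the frustration of $\widetilde\A_\omega$. The map $\bQ_{J_1}\bQ_{J_2}\bQ_{J_3}$ preserves $\mathsf C$ and multiplies the slice at $\omega$ of $\bQ_{J_1}e'\ne0$ by $\beta$ or $\bar\beta$. Taking nonnegative combinations of its powers shows that $\mathsf C$ contains the real subspace
$$W=\{e\in\R^m:\widetilde e_\omega\in\F_\omega w_{J_1}(\omega),\ \widetilde e_{\omega'}=0\mbox{ for }\omega'\ne\pm\omega\}.$$

\smallskip\noindent{\it Step 4: contradiction.}
Let $e\in W$. Applying (\ref{cone}) to $\pm e$ shows that $\A_E^\dag\bQ_Je$ vanishes on $T$. Hence the orthogonal projection of $\bQ_Je$ onto $\ran(\A_E)$ lies in $\ran(\A_{E_0})$. Fix $l\in T$. The vector $d_l$ lies in $\ran(\A_E)$ and is orthogonal to $\ran(\A_{E_0})$, so $d_l\perp\bQ_JW$.

By Parseval's identity and $\la w_J(\omega),w_{J_1}(\omega)\ra\ne0$, the Fourier slice of $d_l$ at $\omega$ is orthogonal to $w_J(\omega)$ for every $J$. This slice lies in $\ran(\widetilde\A_\omega)$, which the edges span. It therefore vanishes, contrary to (A3).
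\end{proof}

\begin{remark}
Suppose that $\mu(E_0)>0$. On the event $E_\infty=E_0$, the algorithm eventually follows the local chain with $T=\emptyset$. By (\ref{edecay}), (\ref{drift}) with $\delta\to0$, and the Borel--Cantelli lemma, almost surely on this event
$$\limsup_{k\to\infty}\|x^k-\xh\|^{2/k}\leq\max\Big\{\rc,\ 1-\frac{\ar(2-\ar\lr)\mu(E_0)}{\|\cA\|_{\rm F}^2}\Big\}.$$
Thus $2\mu(E_0)$ takes the place of the constant $\nu$ in the rate of \cite{DS}. The explicit value of $\nu$ in \cite[Example 3.1]{SLTW} involves the worst of all column submatrices of $\A$.
\end{remark}

When $m<n$, the two theorems exclude only sets that are not too large. The last result of this section bounds the size of $E_\infty$. Its proof adapts a standard estimate for randomized coordinate descent \cite{Nes}.

\begin{theorem}\label{thm:size}
Let $q\geq2s$, and assume that $\frac23m\|v\|^2\leq\|\A v\|^2\leq\frac43m\|v\|^2$ for all $q$-sparse $v$. Assume that $\sigma_{\min}^2(\A)$ and all $\|\cA_{i,:,:}\|_{\rm F}^2$ are at least $m/10$. Let $x_{\rm s}$ be $s$-sparse, $\A^\top(b-\A x_{\rm s})=0$, $\lambda\geq\|x_{\rm s}\|_\infty$, and $y^0=0$. Then $\xh=x_{\rm s}$, and both algorithms satisfy
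$$\P(|E_\infty|\geq q)\leq Cs/q,$$
where $C$ depends only on $\ar\lr$, $\ac\lc$ and $\ar/\ac$.
\end{theorem}
\begin{proof}
Let $U$ be the support of $x_{\rm s}$. A restricted isometry constant $\delta_{2s}\leq1/3$ implies the robust null space property
$$\|v_U\|_1\leq\tfrac12\|v_{U^c}\|_1+2\sqrt{s/m}\,\|\A v\|\qquad\mbox{for all }v;$$
see \cite[Theorem 6.13 and its proof]{FR}. Therefore
$$f(x_{\rm s}+v)-f(x_{\rm s})\geq\lambda\|v_{U^c}\|_1-2\lambda\|v_U\|_1\geq-4\lambda\sqrt{s/m}\,\|\A v\|.$$
So $x_{\rm s}$ minimizes $f(x)+4\lambda\sqrt{s/m}\,\|\A(x-x_{\rm s})\|$. It follows that $\xh=x_{\rm s}$, and that $\A^\top\eta^\circ\in\partial f(\xh)$ for some $\eta^\circ$ with $\|\eta^\circ\|\leq4\lambda\sqrt{s/m}$.

We have $\|e^0\|^2\leq\frac43ms\lambda^2$ and $\tau/(1-\rc)\leq C/m$. By (\ref{edecay}),
$$\tau\sum_k\E\|e^k\|^2\leq Cs\lambda^2,\qquad\tau\sum_k(\E\|e^k\|^2)^{1/2}\leq C\lambda\sqrt{s/m}.$$
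Put $g^k=\A(x^{k-1}-\xh)+e^k$. Summing (\ref{step}) with $\varphi=D$, and using $D(0)=f(\xh)\leq\frac32s\lambda^2$, gives $\tau\sum_k\E\|g^k\|^2\leq Cs\lambda^2$.

Write $y^k=\A^\top\eta^k$, where $\eta^0=0$ and step $k$ subtracts $\theta_ig^k_{[i]}$ from the $i$th block. By monotonicity of $S_\lambda$, we have $\la\eta^{k-1}-\eta^\circ,\A(x^{k-1}-\xh)\ra\geq0$. Also $\theta_i\leq20/m$. Expanding the square, we find that $\Delta_k=(\E\|\eta^k-\eta^\circ\|^2)^{1/2}$ satisfies
$$\Delta_k^2\leq\big(\Delta_{k-1}+\tau(\E\|e^k\|^2)^{1/2}\big)^2+\frac{20\tau}{m}\E\|g^k\|^2.$$
By induction,
$$\Delta_k\leq\Big(\Delta_0^2+\frac{20\tau}m\sum_{t=1}^k\E\|g^t\|^2\Big)^{1/2}+\tau\sum_{t=1}^k(\E\|e^t\|^2)^{1/2}\leq C\lambda\sqrt{s/m}.$$
Thus $\sup_k\E\|\eta^k\|^2\leq Cs\lambda^2/m$. If $|E_\infty|\geq q$, then $q$ entries of $y^\infty$ have modulus at least $\lambda$, and so $q\lambda^2\leq\frac43m\liminf_k\|\eta^k\|^2$. Fatou's lemma and Markov's inequality finish the proof.
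\end{proof}

\section{Special cases of the criteria}
In this section $\cA$ has independent standard normal entries. We first draw $\cA$ and then fix it. Statements about $E_\infty$ refer to the randomness of the algorithm.

\subsection{Gaussian matrices}
\begin{lemma}\label{lem:gauss}
Let $N\geq d\geq2$. The probability that $N$ independent standard Gaussian vectors in $\R^d$ are not frustrated is at most $(N-d+2)2^{d-N-1}$. If $d\geq3$, it is also at most $(C/L)^{L/2}$, where $L=N-d+3$ and $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Let the vectors be the columns of $\bG$. They are almost surely in general position. The edges $w_J,w_{J'}$ are orthogonal if and only if $\det(\bG_J^\top\bG_{J'})=0$. This polynomial is not identically zero, as one sees by making the columns in $J'\setminus J$ equal to those in $J\setminus J'$. So almost surely no two edges are orthogonal. Orient every edge to have a positive inner product with one fixed edge. If the family is not frustrated, then all pairs of oriented edges have positive inner products.

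Condition on the first $d-2$ vectors. Each of the other $N-d+2$ vectors determines an edge in the plane orthogonal to them. These edges span independent uniformly distributed lines, which must all lie within an angle of $\pi/2$. After doubling angles, this says that $N-d+2$ uniform points on a circle lie in a half circle. That event has probability $(N-d+2)2^{d-N-1}$ \cite{Wendel}.

For the second bound, condition on the first $d-3$ vectors. Project the others onto the orthogonal complement of these, and normalize. This gives independent uniform unit vectors $a_1,\ldots,a_L\in\R^3$, whose normalized cross products are edges.

Let $p$ be the point of least norm in the convex hull of these oriented edges. It is a convex combination of at most four of them, and their inner products are positive, so $\|p\|\geq1/2$. Each of these edges $w$ satisfies $\la w,p\ra\geq\|p\|^2$. Hence some point $v$ of a fixed $\frac14$-net of the sphere satisfies $\la w,v\ra\geq1/4$ for all of them. Let $\phi_i\in[0,\pi)$ be the longitude of $a_i$ about the axis $v$, modulo $\pi$. Then
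\begin{equation}\label{lip}
\|a_i\times a_j\|\leq4|\la a_i\times a_j,v\ra|\leq4|\sin(\phi_i-\phi_j)|\qquad\mbox{for all }i,j.
\end{equation}

Fix $v$, and divide $[0,\pi)$ into $M=\lfloor L/2\rfloor$ equal cells. Let $B_i$ be the event that $\|a_i\times a_j\|\leq4\pi/M$ for some $j<i$ such that $\phi_j$ was the first longitude to enter its cell. Under (\ref{lip}), at least $L-M$ of the events $B_i$ occur. For a fixed unit vector $a$ we have $\P(\|a_i\times a\|\leq t)\leq t^2$. So $B_i$ has conditional probability at most $16\pi^2/M$ given $a_1,\ldots,a_{i-1}$. Thus (\ref{lip}) has probability at most $2^L(16\pi^2/M)^{L-M}$. A union bound over the net gives the claim.
\end{proof}

\begin{corollary}\label{cor:matrix}
Let $N_3=1$.
\begin{enumerate}
\item[(a)] Let $0<\varepsilon<1$ and $n\leq m/\varepsilon$. With probability at least $1-C_\varepsilon\exp(-cm)$, the matrix $\A$ has the following property. For all $b$, $\lambda$, $y^0$ and admissible stepsizes, the RREK and RRK algorithms almost surely satisfy
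$$E_\infty=E_0\qquad\mbox{or}\qquad|E_\infty|>(1-\varepsilon)m.$$
In particular, if $n\leq(1-\varepsilon)m$, they identify the support almost surely.
\item[(b)] Let $n\geq2m$. With probability at least $1-C\exp(-cm)$, the matrix $\A$ has the following property. Let $x_{\rm s}\ne0$ be any $s$-sparse vector with $s\log({\rm e}n/m)\leq cm$, and let $b=\A x_{\rm s}$, $\lambda\geq\|x_{\rm s}\|_\infty$ and $y^0=0$. Then both algorithms satisfy
$$\P\big(\sgn x^k=\sgn x_{\rm s}\mbox{ for all large }k\big)\geq1-C'\,\frac{s\log({\rm e}n/m)}{m},$$
where $C'$ depends only on the stepsizes.
\end{enumerate}
\end{corollary}
\begin{proof}
Almost surely all square submatrices of $\A$ are nonsingular. Call $E$ bad if the rows of $\A_E$ are not frustrated.

(a) By Lemma \ref{lem:gauss}, for large $m$ a bad set with $2\leq|E|\leq(1-\varepsilon)m$ exists with probability at most
$$n^2m2^{-m}+2^{m/\varepsilon}\big(C/(\varepsilon m)\big)^{\varepsilon m/2}.$$
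Now apply Theorem \ref{thm:matrix}.

(b) Let $q=\lfloor c_0m/\log({\rm e}n/m)\rfloor$ with a small absolute constant $c_0$. Taking $c\leq c_0/4$, we may assume that $q\geq2s$. By the first bound of Lemma \ref{lem:gauss}, a bad set with $2\leq|E|\leq q$ exists with probability at most $m2^{-m}(2{\rm e}n/q)^q\leq m2^{-m/2}$. The assumptions on $\A$ in Theorem \ref{thm:size} fail with probability at most $C\exp(-cm)$, by the standard bounds on singular values and restricted isometry constants of Gaussian matrices \cite[Theorems 9.26 and 9.27]{FR}. Outside these events, Theorems \ref{thm:matrix} and \ref{thm:size} give $\xh=x_{\rm s}$ and $\P(E_\infty\ne E_0)\leq\P(|E_\infty|\geq q)\leq Cs/q$.
\end{proof}

\subsection{Gaussian tensors}
\begin{lemma}\label{lem:gtensor}
Let $r=\min\{N_1,N_2\}$ and $\max\{N_1,N_2\}\geq(1+\varepsilon)r$. With probability at least $1-C\exp(-cr)$, assumptions {\rm(A1)} and {\rm(A2)} hold, and {\rm(A3)} holds for every set $E_0$ with $|E_0|\leq(N_1-1)N_3$. The constants depend only on $\varepsilon>0$.
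\end{lemma}
\begin{proof}
We may assume that $r\geq3$. The slices $\widetilde\A_\omega$, $0\leq\omega\leq N_3/2$, are independent and are, up to scaling, standard Gaussian matrices over $\F_\omega$. Let $\bG$ be one of them. Its columns are almost surely in general position in their span. For $J\ne J'$, the quantity
$$|\la w_J,w_{J'}\ra|^2=\frac{|\det(\bG_J^*\bG_{J'})|^2}{\det(\bG_J^*\bG_J)\det(\bG_{J'}^*\bG_{J'})}$$
is a nonconstant rational function of the real and imaginary parts of the entries, so its law has no atoms. This gives (A2) and the nonorthogonality in (A1).

Suppose that $N_2>N_1$. At the one or two real frequencies, Lemma \ref{lem:gauss} gives frustration with the required probability. At a complex frequency, conditioning on $r-2$ columns leaves at least three edges that span independent uniform lines in $\C^2$. For these, $\beta$ is almost surely nonreal.

Suppose that $N_1>N_2$. Up to scaling the edges form the dual basis of the columns, whose Gram matrix is $\bH=(\bG^*\bG)^{-1}$. At a complex frequency, $\bH$ has a density on the Hermitian matrices, so $H_{12}H_{23}H_{31}$ is almost surely nonreal.

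At a real frequency, normalize the entries to have variance one and write $\bG=[\bG'\ g]$. The leading block of $\bH$ of order $r-1$ is
$$\bH'=\big(\bG'^\top(\I-gg^\top/\|g\|^2)\bG'\big)^{-1}.$$
The first $r-1$ entries of the last column of $\bH$ form the vector $-\bH'\gamma/\|g\|$, where $\gamma=\bG'^\top g/\|g\|$ is standard Gaussian and independent of $\bH'$. If the family is not frustrated, then $H_{ar}H_{r1}H_{1a}>0$ for all $a<r$. So all the numbers $\sgn(H'_{1a})(\bH'\gamma)_a$ have the same sign.

Condition on $\bH'$, and let $\varkappa$ be its condition number. The sum of the negative parts of these numbers is a $\sqrt{r-1}\,\|\bH'\|_2$-Lipschitz function of $\gamma$, with mean at least $(r-1)\sigma_{\min}(\bH')/\sqrt{2\pi}$. By Gaussian concentration it vanishes with probability at most $\exp(-(r-1)/(4\pi\varkappa^2))$. The same holds for the positive parts. Finally, $\bH'^{-1}$ is distributed as the Gram matrix of an $(N_1-1)\times(r-1)$ Gaussian matrix. Hence $\varkappa\leq C$ with probability at least $1-C\exp(-cr)$ \cite[Theorem 9.26]{FR}. This proves (A1).

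It remains to prove (A3). Fix $E_0$ and $l\notin E_0$. The entries of $\det(\A_{E_0}^\top\A_{E_0})\,d_l$ are polynomials in $\cA$. So it suffices to find one tensor for which $\A_{E_0}$ is injective and $d_l$ has no vanishing Fourier slice.

Let $l$ belong to the $j$th tube. Let $\cA_{1j1}=1$ be the only nonzero entry of the first horizontal slice and of the $j$th lateral slice. The columns of $\bC_j$ are then coordinate vectors, orthogonal to each other and to all other columns. Thus $d_l$ is a coordinate vector, and none of its Fourier slices vanishes.

We must choose the remaining $(N_1-1)\times(N_2-1)\times N_3$ subtensor so that the other columns indexed by $E_0$ are independent. A minor that is nonzero at a complex tensor is also nonzero at some real tensor, so we may prescribe the Fourier slices freely. List the pairs $(i,\omega)$ with $2\leq i\leq N_1$ lexicographically. If the tube $j'\ne j$ contains $n_{j'}$ indices of $E_0$, assign to it a run of $n_{j'}$ consecutive pairs. The runs can be taken disjoint because $|E_0|\leq(N_1-1)N_3$. Put $(\widetilde\A_\omega)_{ij'}=1$ on the run of $j'$, and $0$ elsewhere. A null vector supported in $E_0$ then has, in tube $j'$, at most $n_{j'}$ nonzero entries and $n_{j'}$ cyclically consecutive vanishing Fourier coefficients. By the Vandermonde determinant, it is zero.
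\end{proof}

\begin{corollary}\label{cor:tensor}
Let $N_1\geq(1+\varepsilon)N_2$, and let $N_3$ be arbitrary. With probability at least $1-C_\varepsilon\exp(-c_\varepsilon N_2)$, the tensor $\cA$ has the following property. If $\ac\lc<1$ and
$$\frac{2\ac}{1-\ac\lc}<\ar(2-\ar\lr)\,\frac{\sigma_{\min}^2(\A)}{\|\A\|_2^2},$$
then for all $b$, $\lambda$ and $y^0$ the RREK algorithm identifies the support almost surely.
\end{corollary}
\begin{proof}
Here $|E_0|\leq N_2N_3\leq(N_1-1)N_3$. Also $\A$ is almost surely injective, so $\mu(E)\geq\sigma_{\min}^2(\A)$ for every nonempty $E$. Apply Lemma \ref{lem:gtensor} and Theorem \ref{thm:tensor}.
\end{proof}

Theorems \ref{thm:tensor} and \ref{thm:size} can also be combined for underdetermined tensors. If the assumptions of both hold and $3\ac\|\A\|_2^2<(1-\ac\lc)\ar(2-\ar\lr)m$, then (\ref{ratio}) fails for every set of at most $q$ indices. The support is then identified with probability at least $1-Cs/q$.

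\section{Examples of failure}
The three examples below concern randomization, frustration, and the relation between the stepsizes. In all of them $\A$ is injective, so every $y^0\in\R^n$ is a valid starting point.

\subsection{Matrices}
Replacing the RRK step by its mean gives the linearized Bregman iteration
$$y^k=y^{k-1}-\tau\A^\top\A(x^{k-1}-\xh).$$
Let $\tau<\|\A\|_2^{-2}$, $l\notin E_0$, $E=E_0\cup\{l\}$ and $\chi_l=1$. For Gaussian $\A$, almost surely the least eigenvalue of $\A_E^\top\A_E$ has an eigenvector $v$ with $v_l>0$. A narrow open circular cone about $v$ lies in $\{u_l>0\}$ and is invariant under $\I-\tau\A_E^\top\A_E$. Take $u^0$ small in this cone and $y^0$ small off $E$. The resulting path has length $O(\|u^0\|)$, so no other entry enters or leaves the support, and $x_l^k>0$ for all $k$. Thus the deterministic iteration fails on an open set of starting points, for the same tall matrices on which the randomized algorithms succeed almost surely.

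Frustration cannot be dropped from Theorem \ref{thm:matrix}. Let $n=2$, $\xh=(1,0)$ and $\ar\leq1$. Suppose that the edges $w_i$ of the rows can be oriented to have positive second entries and pairwise positive inner products. This is an open condition on $\A$. For $u$ with $\|u\|<1$ in the convex cone generated by the $w_i$, an RRK step is
$$u\mapsto(1-\ar)u+\ar\la u,w_i\ra w_i .$$
It maps nonzero points of this cone to nonzero points of the cone and does not increase the norm. Hence $x_2^k>0$ for all $k$, whatever rows are drawn.

\subsection{Tensors}
For $N_3\geq2$ the circulant structure produces an invariant cone, however well conditioned $\cA$ is.

\begin{theorem}\label{thm:trap}
Let $N_3\geq2$ and let $\A$ be injective. Let $\xh$ be the $p$th coordinate vector, and let $l\ne p$ lie in the same tube as $p$. Fix $\lambda$ and $\ac$. For every sufficiently small $\ar$ there is an open set of starting points from which the RREK algorithm satisfies
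$$\P(x_l^k>0\mbox{ for all }k)\geq1-C\sqrt{\ar},$$
with $C$ independent of $\ar$. The same holds for the RRK algorithm.
\end{theorem}
\begin{proof}
Let $E=\{p,l\}$. Take $y^0$ within distance $\sqrt{\ar}/4$ of the vector with entries $\lambda+1$ at $p$, $\lambda+\sqrt{\ar}$ at $l$, and $0$ elsewhere. Put $u^k=y^k_E-(\lambda+1,\lambda)$. Consider the linear recursion obtained from (\ref{iter}) by replacing $x^k-\xh$ with $u^k$, extended by zero. It agrees with the algorithm as long as $u_l^k>0$, $u_p^k>-1$, and $|y^k_t|\leq\lambda$ for $t\notin E$.

The two columns of $\bR_{i,E}$ are cyclic shifts of each other, so $\bR_{i,E}^\top\bR_{i,E}$ has equal diagonal entries. Hence $(1,1)$ and $(-1,1)$ are eigenvectors for every $i$. For $u_\pm=u_l\pm u_p$ this gives
$$u_\pm^k\geq\gamma_k^\pm u_\pm^{k-1}-C\ar\|e^k\|,\qquad 1-\ar\lr\leq\gamma_k^\pm\leq1,\qquad u_\pm^0\geq\sqrt{\ar}/2.$$
Divide by $\gamma_1^\pm\cdots\gamma_k^\pm$ and sum. We see that $u_l^k>|u_p^k|$ for all $k$, unless
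$$C\ar\sum_{k\geq1}(1-\ar\lr)^{-k}\|e^k\|\geq\sqrt{\ar}/2.$$
By (\ref{edecay}), the mean of the series is bounded uniformly for small $\ar$. So this event has probability at most $C\sqrt{\ar}$.

Next, Lemma \ref{lem:step} with $\varphi(u)=\frac12\|u\|^2$ and (\ref{edecay}) give $\E\|u^k\|^2\leq C\ar(1-c\ar)^k$ for small $\ar$. Therefore
$$\E\sum_{k\geq1}\|y^k-y^{k-1}\|\leq C\ar\sum_{k\geq1}\big(\E\|u^{k-1}\|+\E\|e^k\|\big)\leq C\sqrt{\ar}.$$
With probability at least $1-C\sqrt{\ar}$, the whole path is shorter than $\min\{1,\lambda\}/2$. Outside the two exceptional events, the linear recursion agrees with the algorithm for all $k$, and $x_l^k=u_l^k>0$.
\end{proof}

\section{Concluding remarks}
Random slice selection can make the RREK iterates take the exact sign pattern of the solution, with no nondegeneracy assumption on their dual limit. For matrices the row steps achieve this. For tall Gaussian tensors with $N_3\geq2$ the outcome depends on the stepsizes: a slow column step guarantees identification, while a slow row step can prevent it.

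Three questions remain open. Our proofs give no bound on the time at which the support is identified. Corollary \ref{cor:tensor} and Theorem \ref{thm:trap} do not locate the critical ratio $\ac/\ar$; in particular, the stepsizes $1.5/\lr$ and $1.5/\lc$ used in the experiments of \cite{DS} are covered here only when $N_3=1$. Finally, we do not know whether the same mechanism identifies the active groups when the regularizer is a group norm.

\end{document}
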